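\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tau^{\circ}}
\newcommand{\dn}{\Delta^{\circ}}
\newcommand{\thn}{\theta^{\circ}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\bf\Large Empirical stratification under unmeasured confounding: a discontinuity, and a square-root law for monotone effect curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Empirical-stratum treatment effects (ETEs) describe how a treatment effect varies with a baseline prediction of a counterfactual post-treatment variable. That prediction is itself a causal quantity, so unmeasured confounding can change who belongs to each stratum. This paper asks how much of the ETE curve survives a small violation of ignorability. We use the marginal sensitivity model with parameter $\Lambda$, and assume a linear empirical score, positivity, nonatomic covariates, and bounded, conditionally nondegenerate responses. We first characterize the least confounding needed to produce any given continuous ETE curve. We then show that identification is discontinuous: at a regular stratum within which the conditional effect varies, the bounds on the ETE do not shrink to a point as $\Lambda\downarrow1$. If the curve is known to be nondecreasing and its slope under ignorability is positive, the worst-case bias at such a stratum has order $\sqrt{\log\Lambda}$. A bound on the $k$th derivative that is slack under ignorability gives order $(\log\Lambda)^{k/(k+1)}$. We find the exact leading constants. In contrast, the slope of the projected ETE curve has bias $O(\log\Lambda)$, and we give its sharp bounds whenever confounding cannot make the score constant.
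\end{abstract}

\section{Introduction}

\subsection{Motivation and research questions}

Treatment effects are often reported across levels of a predicted risk \citep{vanderweele2012,kent2020}. \citet{cheng2026} give this practice a causal formulation for the risk of a post-treatment variable (PV) $M$. Their empirical score $\tau(X)$ is a function of the counterfactual means $\E[M(1)\mid X]$ and $\E[M(0)\mid X]$, and their estimand is the curve
\[
\mathrm{ETE}(t)=\E[Y(1)-Y(0)\mid\tau(X)=t].
\]
A main attraction of this curve, compared with principal causal effects, is that ignorability and positivity suffice to identify it. In their analysis of the WHO-LARES study, for example, it relates the effect of damp housing on depression to a resident's risk of dampness-related disease if exposed. That study is observational, and the authors leave sensitivity analysis to future work.

Ignorability is rarely believed exactly. We rely on it because, for familiar estimands, a small violation causes a proportionally small bias. In the marginal sensitivity model \citep{tan2006,zhao2019}, a hidden variable may multiply the odds of treatment by a factor between $1/\Lambda$ and $\Lambda$. Sharp bounds are known for average effects \citep{dornguo2023,dornguokallus2025} and for effects conditional on covariates \citep{kallus2019,oprescu2023}. With bounded outcomes, their width is $O(\log\Lambda)$ as $\Lambda\downarrow1$. Related analyses cover marginal structural models \citep{bonvini2022} and violations of principal ignorability \citep{chen2026}.

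These results do not apply to the ETE. Once ignorability fails, the score is unidentified, so the curve conditions on an unknown continuous function of the covariates. This raises two questions. Is the ETE curve nearly identified when ignorability nearly holds? If it is not, how much stability can a shape restriction restore?

\subsection{Our contributions}

We answer both questions for scores that are linear in the two counterfactual means, which include the three leading choices of \citet{cheng2026}. Throughout, we assume positivity, nonatomic covariates, and bounded, conditionally nondegenerate responses.

First, Theorem~\ref{thm:set} determines the least confounding needed to produce any continuous candidate curve. Second, Theorems~\ref{thm:local} and~\ref{thm:rates} describe the identified set near a regular stratum as $\Lambda\downarrow1$. Without a shape restriction, the bounds converge to the extreme conditional effects found around that stratum. For a nondecreasing curve whose slope under ignorability is $m>0$, the worst-case bias is asymptotic to
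\[
2\sqrt{mC\log\Lambda},
\]
where $C$, assumed positive, is an explicit measure of effect variation within the stratum. Derivative bounds give other fractional powers, again with exact constants. Third, Proposition~\ref{prop:proj} gives sharp bounds for the projected slope and for group-based ETEs, provided their denominators cannot vanish. To our knowledge, these are the first sensitivity bounds for ETEs that allow the strata to move.

Several ingredients come from earlier work. The pointwise bounds of Section~\ref{sec:feasible} are a bivariate form of those of \citet{dornguo2023} and \citet{dornguokallus2025}. The use of support functions follows \citet{beresteanu2011}; the added difficulty is that our latent variable is conditioned on and must be a function of $X$. The first-order effect of smoothly perturbing a generated conditioning variable is known from the study of sampling error \citep{mammen2012,hahn2013,escanciano2026}. Our worst cases are not smooth perturbations, and we construct them by a transport argument. The rescaling that yields the constants is in the spirit of \citet{donoholow1992}. Finally, \citet{deaner2019} found a related instability of nonparametric instrumental regression under slightly invalid instruments.

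\section{Empirical stratification without ignorability}

\subsection{Preliminaries}

We observe covariates $X\in\R^d$, a treatment $Z\in\{0,1\}$, a PV $M=M(Z)$ and an outcome $Y=Y(Z)$. Their joint law is fixed throughout. Write $\pi_z(X)=\Prob(Z=z\mid X)$, $h_z(X)=\E[M\mid Z=z,X]$ and $\mu_z(X)=\E[Y\mid Z=z,X]$. For known constants $\lambda_1,\lambda_0$, the score and the conditional effect are
\[
\tau(X)=\E[\lambda_1M(1)+\lambda_0M(0)\mid X],\qquad \Delta(X)=\E[Y(1)-Y(0)\mid X],
\]
so that $\mathrm{ETE}(t)=\E[\Delta\mid\tau=t]$. The choices $(\lambda_1,\lambda_0)=(1,0)$, $(0,1)$ and $(1,-1)$ give the treated PV mean, the control PV mean and their contrast.

An analyst who assumes ignorability computes the \emph{nominal} quantities
\[
\tn=\lambda_1h_1+\lambda_0h_0,\qquad \dn=\mu_1-\mu_0,\qquad \thn(t)=\E[\dn\mid\tn=t].
\]
Let $\rho=\dn-\thn(\tn)$ be the part of the nominal conditional effect that the score does not explain. Also put $V_1=(\lambda_1M,Y)^\top$ and $V_0=(\lambda_0M,-Y)^\top$.

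\begin{assumption}[Marginal sensitivity model]\label{a:msm}
There is a variable $U$ such that $\{M(1),M(0),Y(1),Y(0)\}\indep Z\mid X,U$ and
\[
\Lambda^{-1}\le\frac{\Prob(Z=1\mid X,U)/\Prob(Z=0\mid X,U)}{\pi_1(X)/\pi_0(X)}\le\Lambda .
\]
\end{assumption}

\begin{assumption}[Observed law]\label{a:obs}
The law of $X$ has no atoms, and $M$ and $Y$ are bounded. The probabilities $\pi_1(X),\pi_0(X)$ and the smallest eigenvalue of $\sum_z\Cov(V_z\mid X,Z=z)$ are bounded away from zero.
\end{assumption}

The eigenvalue condition holds if $(M,Y)$ has a uniformly nonsingular conditional covariance in an arm with $\lambda_z\neq0$. It also covers stratification on the control outcome risk, where $M=Y$ and $(\lambda_1,\lambda_0)=(0,1)$, if the conditional outcome variances are bounded below.

A full-data law is \emph{$\Lambda$-compatible} if it satisfies Assumption~\ref{a:msm} and induces the observed law. Let $\Theta_\Lambda$ be the set of continuous $\theta:\R\to\R$ such that $\E[\Delta\mid\tau]=\theta(\tau)$ under some $\Lambda$-compatible law. We write $\eps=\log\Lambda$.

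\subsection{Feasible scores and effects}\label{sec:feasible}

Let $\E_{x,z}$ denote expectation given $X=x$ and $Z=z$. Define the compact convex set
\[
K_\Lambda(x)=\Big\{(\tn,\dn)^\top(x)+\sum_z\pi_{1-z}(x)\,\E_{x,z}[(\ell_z-1)V_z]\ :\ \Lambda^{-1}\le\ell_z\le\Lambda,\ \ \E_{x,z}\ell_z=1\Big\},
\]
where $\ell_1,\ell_0$ are functions of $(M,Y)$. A pair $(\tau,\Delta)$ of measurable functions of $X$ is \emph{feasible} if it lies in $K_\Lambda(X)$ almost surely.

\begin{lemma}\label{lem:feasible}
Under Assumption~\ref{a:obs}, a pair is the score and conditional effect of a $\Lambda$-compatible law if and only if it is feasible. The confounder can be taken to be binary. The support function of $K_\Lambda(x)-(\tn,\dn)^\top(x)$ at $a\in\R^2$ is
\begin{equation}\label{eq:support}
\sum_z\pi_{1-z}(x)\min_{q\in\R}\E_{x,z}\big[(\Lambda-1)(a^\top V_z-q)^++(1-\Lambda^{-1})(a^\top V_z-q)^-\big].
\end{equation}
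\end{lemma}

Dividing \eqref{eq:support} by $\eps$ and letting $\Lambda\downarrow1$ gives
\[
\sigma(x,a)=\sum_z\pi_{1-z}(x)\min_q\E_{x,z}|a^\top V_z-q| .
\]
To first order, confounding can therefore move the score by $\pm\eps\kappa(x)$, where $\kappa(x)=\sigma(x,(1,0)^\top)$. For a binary PV, $\kappa=\sum_z|\lambda_z|\pi_{1-z}\min(h_z,1-h_z)$.

\section{The identified set of ETE curves}

Lemma~\ref{lem:feasible} constrains each individual separately. A candidate curve links individuals together, because their deviations from it must average to zero in every stratum. The next theorem says when this can be arranged.

\begin{theorem}[Sharp identification]\label{thm:set}
Suppose Assumption~\ref{a:obs} holds. For a continuous $\theta$ and $\Lambda\ge1$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\theta\in\Theta_{\Lambda'}$ for every $\Lambda'>\Lambda$.
\item[(ii)] For every continuous $w:\R\to\R$,
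\begin{equation}\label{eq:dual}
\E\Big[\max_{(t,y)\in K_\Lambda(X)}w(t)\{y-\theta(t)\}\Big]\ge0 .
\end{equation}
\end{enumerate}
The laws in (i) can be chosen so that the score has a density.
\end{theorem}

At $\Lambda=1$, \eqref{eq:dual} reduces to $\E[\dn-\theta(\tn)\mid\tn]=0$, the identification formula of \citet{cheng2026}. In general, the infimum of the $\Lambda$ satisfying (ii) is the amount of confounding needed to produce $\theta$. Minimizing over constant $\theta$ gives the amount needed to explain away all heterogeneity along the score.

Although $K_\Lambda(x)$ shrinks to a point as $\Lambda\downarrow1$, the ETE need not approach its nominal value.

\begin{proposition}[Discontinuity]\label{prop:any}
Suppose Assumption~\ref{a:obs} holds, and let $G$ be any real measurable function of $X$. There are $\Lambda$-compatible laws, each with a continuous ETE curve and a score density, such that
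\[
\mathrm{ETE}\{\tau(X)\}\longrightarrow\E[\dn\mid\tn,G]\quad\text{in }L_2\text{ as }\Lambda\downarrow1 .
\]
\end{proposition}

Thus arbitrarily weak confounding can attribute to the score the effect modification of any baseline variable. With $G=\dn$, the score accounts for all heterogeneity explained by $X$. The curves in Proposition~\ref{prop:any} oscillate rapidly in general, so we next ask what is gained by ruling oscillation out.

\section{The ETE curve under weak confounding}

\subsection{The identified set near a regular stratum}

Fix a stratum $t_0$.

\begin{assumption}[Regular stratum]\label{a:reg}
The nominal curve $\thn$ has a locally Lipschitz version on $\R$. Near $t_0$, $\tn$ has a positive Lipschitz density $p$. A version of the conditional law of $(\rho,\kappa)$ given $\tn=t$ is weakly continuous at $t=t_0$.
\end{assumption}

Under that version, define
\[
C=\E\big[\,|\rho(X)|\,\kappa(X)\mid\tn(X)=t_0\big].
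\]
Assumption~\ref{a:obs} bounds $\kappa$ away from zero, so $C>0$ exactly when the nominal conditional effect varies within the stratum. A \emph{window} is a family of intervals $N_\eps\ni t_0$ whose lengths tend to zero with $\eps$. For an interval $I$, let $\|f\|_{BV(I)}$ be $\sup_I|f|$ plus the total variation of $f$ on $I$.

\begin{theorem}[Local identified set]\label{thm:local}
Suppose Assumptions~\ref{a:obs}--\ref{a:reg} hold with $C>0$. Let $N_\eps$ be a window, and let $\Lambda=e^\eps\downarrow1$.
\begin{enumerate}
\item[(i)] Uniformly over $\theta\in\Theta_\Lambda$ and intervals $I\subset N_\eps$,
\[
\Big|\int_I(\theta-\thn)\,dt\Big|\le\eps\big\{2C+o(1)+O(1)\,\|\theta-\thn\|_{BV(I)}\big\}.
\]
\item[(ii)] Fix $\delta\in(0,1)$. Let $F_\eps$ be differentiable, vanish outside $N_\eps$, and satisfy $|F_\eps|\le(1-\delta)C\eps$. Suppose $F_\eps'$ is Lipschitz with a constant not depending on $\eps$. Then $\thn+F_\eps'\in\Theta_\Lambda$ for all small $\eps$. The laws can be chosen so that the density of $\tau$ converges to $p$ uniformly on a fixed neighborhood of $t_0$.
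\end{enumerate}
\end{theorem}

The constant $C$ has a direct interpretation. At any cut point near $t_0$, confounding can move individuals with $\rho>0$ one way and those with $\rho<0$ the other, each by a distance $\eps\kappa$. To first order, this carries an amount $\eps\,p(t_0)C$ of treatment effect across the cut. An interval has two ends, which gives (i). Part (ii) shows that this is the only local constraint, and that it can be exhausted with almost no change in the score density.

\subsection{Worst-case bias at one stratum}

By Theorem~\ref{thm:local}, the sensitivity model bounds an antiderivative of the bias. Bounding the bias itself is then a problem of differentiating a function known up to a uniform error.

Let $\Theta_\Lambda(t_0)$ consist of the curves in $\Theta_\Lambda$ that arise from a law with $t_0$ in the support of $\tau$. For a class $\mathcal H$ of curves, define
\[
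B^\pm_\Lambda(\mathcal H)=\sup\big\{\pm[\theta(t_0)-\thn(t_0)]:\ \theta\in\mathcal H\cap\Theta_\Lambda(t_0)\big\}.
\]
The sharp bounds on $\mathrm{ETE}(t_0)$ are $\thn(t_0)-B^-_\Lambda$ and $\thn(t_0)+B^+_\Lambda$. We also need
\[
\bar\rho_\pm=\lim_{\eta\downarrow0}\operatorname{ess\,sup}\{\pm\rho(X):|\tn(X)-t_0|\le\eta\}
\]
and, for an integer $k\ge1$ and $|m|<L$,
\[
A_k(L,m)=\sup\big\{F'(0):\ |F|\le1\text{ and }|F^{(k+1)}+m|\le L\text{ on }\R\big\}.
\]
Here $F^{(k)}$ is Lipschitz and its derivative is understood almost everywhere. By the inequality of \citet{kolmogorov1939}, $0<A_k(L,m)<\infty$, and
\[
A_k(L,0)=\omega_k\,\omega_{k+1}^{-k/(k+1)}L^{1/(k+1)},\qquad \omega_n=\frac4\pi\sum_{i\ge0}\Big\{\frac{(-1)^i}{2i+1}\Big\}^{n+1}.
\]
For example, $A_1(L,0)=(2L)^{1/2}$ and $A_2(L,0)=(9L/8)^{1/3}$.

\begin{theorem}[Exact worst-case bias]\label{thm:rates}
Suppose Assumptions~\ref{a:obs}--\ref{a:reg} hold and $\thn\in\mathcal H$. Limits are as $\Lambda\downarrow1$.
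\begin{enumerate}
\item[(i)] Let $\mathcal H$ be all continuous curves. Then $B^\pm_\Lambda\ge\bar\rho_\pm$ for every $\Lambda>1$, and $B^\pm_\Lambda\to\bar\rho_\pm$. Both limits are positive if $C>0$. If instead $\rho=0$ whenever $\tn$ is near $t_0$, then $B^\pm_\Lambda=O(\log\Lambda)$.
\item[(ii)] Let $\mathcal H$ be the nondecreasing curves. If $C>0$ and $\thn$ is continuously differentiable near $t_0$, with derivative $m>0$ at $t_0$, then
\[
B^\pm_\Lambda=\{2+o(1)\}\sqrt{mC\log\Lambda}.
\]
\item[(iii)] Let $\mathcal H$ be the curves whose $(k-1)$th derivative is $L$-Lipschitz. If $C>0$ and $\thn$ is $k$ times continuously differentiable near $t_0$, with $k$th derivative $m\in(-L,L)$ at $t_0$, then
\[
B^\pm_\Lambda=\{A_k(L,\pm m)+o(1)\}\,(C\log\Lambda)^{k/(k+1)}.
\]
\end{enumerate}
\end{theorem}

None of the restrictions in (ii) and (iii) restores the usual linear order. A sensitivity analysis that holds the strata fixed at $\tn$ gives half-width $\eps\,\E[\sigma(X,(0,1)^\top)\mid\tn=t_0]+O(\eps^2)$. That analysis is valid for $\E[\Delta\mid\tn=t_0]$. For the ETE, in each case of the theorem with $C>0$, it understates the worst-case bias by a factor that tends to infinity.

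\subsection{An illustration}

Let $X_1$ be uniform on $[0.3,0.7]$, let $X_2$ be an independent random sign, and let $\pi_1=1/2$. Let $M$ and $Y$ be binary and independent given $(X,Z)$, with
\[
h_1=X_1,\qquad\mu_0=0.3,\qquad\mu_1=0.3+0.2X_1+0.1X_2 .
\]
Take the treated PV mean as the score. The nominal curve is exactly linear, $\thn(t)=0.2t$, and at $t_0=0.5$ we have $\kappa=0.25$ and $C=0.025$.

The nominal effect at $t_0$ is $0.1$, and holding the strata fixed gives a leading half-width of $0.35\eps$. The unrestricted sharp bounds, however, enclose $[0,0.2]$ for every $\Lambda>1$. Under monotonicity the leading half-width is $0.141\sqrt\eps$. At $\Lambda=1.01$, this leading term is $0.014$, against $0.0035$ for fixed strata.

\section{Projected and group-based ETEs}

\citet{cheng2026} also propose two summaries of the curve. Under linear working models, the slope of the projected ETE is $\beta=\Cov(\tau,\Delta)/\Var(\tau)$, with nominal value $\beta^\circ$. The group-based ETE of an interval $I$ is $\E[\Delta\mid\tau\in I]$. Neither summary requires the curve to be continuous.

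\begin{proposition}[Sharp bounds for summaries]\label{prop:proj}
Suppose Assumption~\ref{a:obs} holds.
\begin{enumerate}
\item[(i)] If no feasible score is constant, the identified set of $\beta$ is a compact interval $[\beta^-_\Lambda,\beta^+_\Lambda]$. Its upper end is the unique zero of
\[
b\ \longmapsto\ \max_{c\in\R}\ \inf_{e\in\R}\ \E\Big[\max_{(t,y)\in K_\Lambda(X)}(t-c)(y-bt-e)\Big].
\]
The lower end is obtained by reversing all three optimizations.
\item[(ii)] If $\Var(\tn)>0$, then (i) applies for $\Lambda$ near one, and
\[
\beta^\pm_\Lambda=\beta^\circ\pm\eps\,\frac{\E\,\sigma\{X,a(X)\}}{\Var(\tn)}+O(\eps^2),\qquad
a=\begin{pmatrix}\dn-\E\dn-2\beta^\circ(\tn-\E\tn)\\ \tn-\E\tn\end{pmatrix}.
\]
\item[(iii)] Let $I$ be a closed interval with $\Prob(\tau\in I)$ bounded away from zero over feasible scores. The sharp upper bound on $\E[\Delta\mid\tau\in I]$ is the unique zero of
\[
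b\ \longmapsto\ \E\Big[\max_{(t,y)\in K_\Lambda(X)}\I(t\in I)(y-b)\Big].
\]
The lower bound uses the minimum.
\end{enumerate}
\end{proposition}

Projection was introduced to make estimation stable and the result easy to interpret. Part (ii) gives it a further justification: the projected slope is stably identified even when the curve that it summarizes is not.

\begin{remark}[A monotone bound at fixed $\Lambda$]
If the ETE curve is nondecreasing, then $\mathrm{ETE}(t_0)$ is at most the upper bound in Proposition~\ref{prop:proj}(iii) for any admissible $I=[t_0,t_0+b]$. This holds at every $\Lambda$. Under the conditions of Theorem~\ref{thm:rates}(ii), its proof shows that $b=2\sqrt{C\eps/m}$ attains the exact leading term.
\end{remark}

\section{Discussion}

Under ignorability, the ETE curve and its projection are identified by the same assumptions. They respond very differently when that assumption is slightly wrong. The difference comes from effect variation within strata, which the framework leaves unrestricted. In observational studies, conclusions about the effect at a particular level of counterfactual risk therefore call for more caution than conclusions about the overall trend.

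Our results have three limitations. First, they concern identification, and we have not studied estimation of the bounds or of $C$. Second, the marginal sensitivity model lets the confounder act differently at different covariate values, and our worst cases use this freedom. Restricting that variation could give smaller bounds. Third, we have treated scalar scores that are linear in the counterfactual PV means. Several PVs would lead to a multivariate transport problem.

\appendix
\section*{Supplementary material: proofs}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Tools}

We use three published results. The first two require the law of $X$ to be nonatomic.

\medskip\noindent\textbf{(F1)} \citep{dww1951}. Let $q_1,\dots,q_J\ge0$ be functions of $X$ that sum to one, and fix finitely many integrable functions $g$ of $X$. There is a measurable partition $S_1,\dots,S_J$ with $\E[g\,\I_{S_i}]=\E[g\,q_i]$ for every $i$ and every such $g$.

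\medskip\noindent\textbf{(F2)} (\citealp{aumann1965}; \citealp[Chapter~2]{molchanov2005}). For a uniformly bounded random nonempty compact set in $\R^J$, the expectations of its selections form a compact convex set. Its support function is the expected support function. Applied to $\varphi\{K_\Lambda(X)\}$ with $\varphi$ continuous, this shows that $\{\E\varphi(\tau,\Delta):(\tau,\Delta)\text{ feasible}\}$ is compact and convex, with support function $a\mapsto\E\max_{K_\Lambda(X)}a^\top\varphi$.

\medskip\noindent\textbf{(F3)} \citep{kolmogorov1939}. If $F$ is bounded on $\R$ and $F^{(n-1)}$ is Lipschitz, then for $0<i<n$,
\[
\|F^{(i)}\|_\infty\le\omega_{n-i}\,\omega_n^{-(1-i/n)}\|F\|_\infty^{1-i/n}\|F^{(n)}\|_\infty^{i/n}.
\]
Equality is attained for any prescribed positive values of the two norms on the right.

\medskip
Define the symmetric convex set
\[
K(x)=\Big\{\sum_z\pi_{1-z}(x)\E_{x,z}[\zeta_zV_z]:\ |\zeta_z|\le1,\ \E_{x,z}\zeta_z=0\Big\}.
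\]
Its support function is $\sigma(x,\cdot)$, by the calculation in Section~\ref{s:feas} with $q$ a median. The mean absolute deviation about a median is at least the variance divided by the range. Hence, by Assumption~\ref{a:obs}, $K(X)$ lies between centered discs of fixed radii $0<r_0<r_1$. Comparing the ranges of the weights gives, for $\Lambda'>\Lambda$,
\begin{equation}\label{eq:incl}
(1-\Lambda^{-1})K\subset K_\Lambda-(\tn,\dn)^\top\subset(\Lambda-1)K,\qquad K_\Lambda+(1/\Lambda-1/\Lambda')K\subset K_{\Lambda'} .
\end{equation}
A point has \emph{margin} $r$ in a set if the closed disc of radius $r$ around it lies in the set.

\subsection{Proof of Lemma~\ref{lem:feasible}}\label{s:feas}

The case $\Lambda=1$ is immediate, so let $\Lambda>1$. Put $A=a^\top V_z$. For every $q$, $\E_{x,z}[(\ell_z-1)A]=\E_{x,z}[(\ell_z-1)(A-q)]$, which is at most the expectation in \eqref{eq:support}. For equality, take $q$ to be the $\Lambda/(1+\Lambda)$ quantile of $A$. Set $\ell_z=\Lambda$ on $\{A>q\}$ and $\ell_z=\Lambda^{-1}$ on $\{A<q\}$, and choose its value on $\{A=q\}$ to give mean one. This proves \eqref{eq:support}.

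Let $Q_{z,z'}$ be the law of $(M(z),Y(z))$ given $X$ and $Z=z'$. Under Assumption~\ref{a:msm}, Bayes' rule shows that the laws of $U$ in the two arms, given $X$, have likelihood ratio in $[\Lambda^{-1},\Lambda]$. The same then holds for $\ell_z=dQ_{z,1-z}/dQ_{z,z}$, so $(\tau,\Delta)$ is feasible.

Conversely, the pairs generated by jointly measurable weights $\ell_z(X,M,Y)$ form a convex, weakly compact subset of $L_2$. The maximizing weights above are jointly measurable when $a$ is a function of $X$. By separation, this subset therefore contains every feasible pair.

Given such weights, let $Q_{z,z}$ be the observed conditional law and put $Q_{z,1-z}=\ell_zQ_{z,z}$. Draw a binary $U$ with $\Prob(U=Z\mid X,Z)=\Lambda/(1+\Lambda)$. Given $X$, $Z$ and $U=u$, draw the two pairs $(M(z),Y(z))$ independently from the probability laws
\[
(\Lambda Q_{z,u}-Q_{z,1-u})/(\Lambda-1).
\]
This is the reduction to randomized response used in differential privacy \citep{kairouz2015}. These laws do not depend on $Z$, and the odds ratio is $\Lambda^{\pm1}$, so Assumption~\ref{a:msm} holds. Averaging over $U$ given $Z=z'$ returns $Q_{z,z'}$. Hence the construction induces the observed law and the given pair. \qed

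\subsection{Proofs of Theorem~\ref{thm:set} and Proposition~\ref{prop:any}}

The next lemma allows us to use auxiliary randomization when constructing scores.

\begin{lemma}\label{lem:pure}
Let $\theta$ be continuous. Let $(T,D)$ be a random pair, defined jointly with $X$, that has margin $r>0$ in $K_\Lambda(X)$ and satisfies $\E[D\mid T]=\theta(T)$. Cover the range of $T$ by disjoint intervals $I_1,\dots,I_J$ of positive length with $|I_i|+\operatorname{osc}_{I_i}\theta\le r$. Then some feasible pair satisfies $\E[\Delta\mid\tau]=\theta(\tau)$, and its score has density $\Prob(T\in I_i)/|I_i|$ on each $I_i$.
\end{lemma}

\begin{proof}
Put $q_i=\Prob(T\in I_i\mid X)$. On $\{q_i>0\}$ let $(t_i,d_i)=\E[(T,D)\mid X,T\in I_i]$, and set $d_i=0$ elsewhere. By convexity, $t_i\in I_i$ and $(t_i,d_i)$ has margin $r$ on $\{q_i>0\}$. Apply (F1) to the functions $1$, $d_i$ and $\I(q_i=0)$. Up to null sets, this gives a partition with $S_i\subset\{q_i>0\}$, $\Prob(S_i)=\Prob(T\in I_i)$ and
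\[
\E[d_i\mid S_i]=\E[\theta(T)\mid T\in I_i]=:\bar\theta_i .
\]
By (F1), we can repeatedly bisect $S_i$ so that each split halves both the probability and the integral of $d_i$. Reading the splits as binary digits gives a function $\xi_i$ of $X$ that is uniform on $I_i$ given $S_i$, with $\E[d_i\mid\xi_i,S_i]=\bar\theta_i$. On $S_i$, set $\tau=\xi_i$ and $\Delta=d_i+\theta(\xi_i)-\bar\theta_i$. This point is within $r$ of $(t_i,d_i)$, so the pair is feasible. It has the stated properties by construction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
If $\theta\in\Theta_{\Lambda'}$, then some pair in $K_{\Lambda'}(X)$ has $\E[w(\tau)\{\Delta-\theta(\tau)\}]=0$. This gives \eqref{eq:dual} at $\Lambda'$. By \eqref{eq:support}, $K_{\Lambda'}(x)\to K_\Lambda(x)$ in Hausdorff distance as $\Lambda'\downarrow\Lambda$. Bounded convergence yields (ii).

Now assume (ii), fix $\Lambda'>\Lambda$, and put $r=r_0(1/\Lambda-1/\Lambda')/2$. Take a finite grid $\{s_i\}$ that spans all feasible scores, so fine that the length of each cell plus the oscillation of $\theta$ on it is at most $r$. Let $w_i$ be its piecewise linear hat functions.

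By (F2), the vectors $(\E[w_i(\tau)\{\Delta-\theta(\tau)\}])_i$ form a compact convex set as the feasible pair varies. By (ii) its support function is nonnegative, so it contains zero. Take a pair that gives zero, draw $T=s_i$ with probability $w_i(\tau)$, and put $D=\theta(T)+\Delta-\theta(\tau)$. Then $\E[D\mid T]=\theta(T)$. By \eqref{eq:incl}, $(T,D)$ has margin $r$ in $K_{\Lambda'}(X)$. Lemmas~\ref{lem:pure} and~\ref{lem:feasible} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:any}]
Partition the bounded range of $(\tn,\arctan G)$ into dyadic squares of side at most $r=r_0(1-\Lambda^{-1})/2$. Assign to each square a number in its $\tn$-interval, with different numbers for different squares. Let $T$ be the assigned number and put $D=\dn$. This pair has margin $r$. Since $T$ takes finitely many values, $\E[D\mid T]=\theta(T)$ for a continuous $\theta$ that is constant near each of them. Apply Lemma~\ref{lem:pure} with intervals that separate these values and lie inside the corresponding neighborhoods. Here the $q_i$ are indicators, so the sets $S_i$ correspond to the squares. Hence $\theta(\tau)$ is the conditional mean of $\dn$ given the square. Martingale convergence gives the limit.
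\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Write $p_0=p(t_0)$, and let $\E_0$ denote expectation given $\tn=t_0$.

\begin{lemma}\label{lem:cross}
Let $g$ and $v$ be continuous functions of $(\rho,\kappa)$. Uniformly over $t$ in a window and $(a,a')$ in a bounded set,
\[
\E\big[g\,\big(\I\{\tn\le t+\eps(av+a')\}-\I\{\tn\le t\}\big)\big]=\eps p_0\E_0[g\,(av+a')]+o(\eps).
\]
\end{lemma}

\begin{proof}
The left side divided by $\eps$ equals
\[
\int p(t+\eps u)\,\E\big[g\,(\I\{u\le av+a'\}-\I\{u\le0\})\mid\tn=t+\eps u\big]\,du,
\]
with $u$ ranging over a fixed bounded set. Take any sequence along which $\eps\to0$, $t\to t_0$ and $(a,a')$ converges. By weak continuity, the integrand converges at every $u$ that is not an atom of the limiting law of $av+a'$. Dominated convergence gives the claim along the sequence, and hence uniformly.
\end{proof}

\noindent\emph{Part (i).} A feasible pair has $|\tau-\tn|\le(\Lambda-1)\kappa$ by \eqref{eq:incl}. Thus $\I\{\tau\le t\}$ lies between the two indicators $\I\{\tn\le t\pm(\Lambda-1)\kappa\}$. Apply Lemma~\ref{lem:cross} with $g=\rho^+$ and $g=\rho^-$, and use $\E[\rho\mid\tn]=0$. Uniformly over feasible pairs and $t$ in a window, this gives
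\begin{equation}\label{eq:flux}
|\E[\rho\,\I\{\tau\le t\}]|\le\eps p_0C+o(\eps).
\end{equation}
The same bound holds for $\I\{\tau<t\}$ by taking limits.

Let $f=\theta-\thn$. Since $\Delta-\thn(\tau)=\rho+O(\eps)$ and $\Prob(\tau\in I)=o(1)$,
\[
|\E[f(\tau)\I\{\tau\in I\}]|=|\E[\{\Delta-\thn(\tau)\}\I\{\tau\in I\}]|\le2\eps p_0C+o(\eps).
\]
Near $t_0$, the distribution functions of $\tau$ and $\tn$ differ by $O(\eps)$. Integration by parts therefore shows that $\E[f(\tau)\I\{\tau\in I\}]$ differs from $\int_Ifp$ by $O(\eps)\|f\|_{BV(I)}$. The resulting bound on $\int fp$ holds on every subinterval of $I$. A second integration by parts, against the Lipschitz function $1/p$, removes the weight $p$ at the cost of a factor $\{1+o(1)\}/p_0$.

\medskip
\noindent\emph{Part (ii).} Write $F=F_\eps$, $f=F'$ and $\theta=\thn+f$. Then $\sup|f|=o(1)$, and $\theta$ is Lipschitz on bounded sets, uniformly in $\eps$.

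\smallskip
\emph{Step 1: an approximate solution.} Choose a continuous $\psi:\R\to[-1,1]$ with
\[
C':=\E_0[\rho\,\psi(\rho)\kappa]>(1-\delta)C .
\]
Put $v=\psi(\rho)\kappa$ and $j=F/(C'\eps)$. Then $|j|\le1-2\gamma$ for a fixed $\gamma>0$. Let $e(x)$ be a measurable point of $K(x)$ with first coordinate $\kappa(x)$, and define
\[
(T_1,D_1)^\top=(\tn,\dn)^\top-\eps\,j(\tn)\,\psi(\rho)\,e(X).
\]
By \eqref{eq:incl}, this pair has margin $\gamma r_0\eps$ in $K_\Lambda(X)$ for small $\eps$.

The function $j$ changes by $o(1)$ over distances $O(\eps)$. Hence $\{T_1\le t\}$ lies between two events of the form $\{\tn\le t+\eps[j(t)v\pm o(1)]\}$. Apply Lemma~\ref{lem:cross} to the positive and negative parts of a continuous $g$. This gives
\begin{equation}\label{eq:star}
\E[g\,(\I\{T_1\le t\}-\I\{\tn\le t\})]=\eps p_0\,j(t)\,\E_0[gv]+o(\eps).
\end{equation}
The error is uniform over $t\in\R$, because the left side and $j(t)$ both vanish when $t$ is farther than $r_1\eps$ from $N_\eps$. Taking differences shows that, uniformly over intervals $I$ of length $O(\eps)$,
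\begin{equation}\label{eq:mass}
\E[g\,\I\{T_1\in I\}]=\E[g\,\I\{\tn\in I\}]+o(\eps).
\end{equation}

The residual $R_1=D_1-\theta(T_1)$ equals $\rho-f(\tn)+O(\eps)\I\{\tn\in N_\eps\}$. Use \eqref{eq:star} with $g=\rho$, and note that replacing $T_1$ by $\tn$ in $\E[f(\tn)\I\{T_1\le t\}]$ costs $O(\eps\sup|f|)$. Uniformly in $t$, we obtain
\begin{equation}\label{eq:imbalance}
\E[R_1\I\{T_1\le t\}]=p_0F(t)-\int_{-\infty}^tF'p+o(\eps)=o(\eps).
\end{equation}
The last equality follows by integration by parts, since $F=O(\eps)$, $p$ is Lipschitz and the window shrinks.

\smallskip
\emph{Step 2: exact balance.} Fix a small compact interval $N$ centered at $t_0$. Since $C>0$, weak continuity lets us choose $N$ so that
\[
p(t)\,\E[\rho^\pm\mid\tn=t]=\tfrac12\,p(t)\,\E[|\rho|\mid\tn=t]\ge c>0\quad\text{for almost every }t\in N .
\]
For small $\eps$, $T_1\in N$ if and only if $\tn\in N$. Individuals outside $N$ have $T_1=\tn$ and $R_1=\rho$, so they are already balanced.

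Subtract a constant from $R_1$ on $\{\tn\in N\}$ to make its mean there zero, and call the result $R$. By \eqref{eq:imbalance} the constant is $o(\eps)$. Define
\[
H^\pm(t)=\E[R^\pm\,\I\{T_1\le t,\ T_1\in N\}].
\]
These are the distribution functions of two measures on $N$ with equal total mass, and $\sup|H^+-H^-|=o(\eps)$.

Since $R=\rho+o(1)$ uniformly, \eqref{eq:mass} shows that both measures give mass at least $c\eta-o(\eps)$ to every subinterval of $N$ of length $\eta\le\eps$. Choose $\eta=o(\eps)$ large enough that this mass exceeds $\sup|H^+-H^-|$. Then $H^\pm(t)\le H^\mp(t+\eta)$ for all $t$; near the right end of $N$ this follows from equality of the total masses. Consequently, the quantile coupling of the two measures moves no point by more than $\eta$.

For individuals with $R>0$ and $T_1\in N$, draw $T$ from the transition kernel of this coupling, started at $T_1$. For all others put $T=T_1$. The measures $\E[R^+\I\{T\in\cdot\}]$ and $\E[R^-\I\{T\in\cdot\}]$ now agree. Thus $D=\theta(T)+R$ satisfies $\E[D\mid T]=\theta(T)$. Moreover, $(T,D)$ is within $o(\eps)$ of $(T_1,D_1)$, so it has margin $\gamma r_0\eps/2$.

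\smallskip
\emph{Step 3: removing the randomization.} Apply Lemma~\ref{lem:pure} with intervals of length $c'\eps$, for a small fixed $c'>0$. Together with Lemma~\ref{lem:feasible}, this gives $\theta\in\Theta_\Lambda$. On each such interval $I$ in a fixed neighborhood of $t_0$, \eqref{eq:mass} with $g=1$ and $|T-T_1|=o(\eps)$ give
\[
\Prob(T\in I)/|I|=\Prob(\tn\in I)/|I|+o(1).
\]
Hence the density of $\tau$ converges uniformly to $p$ there. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Part (i).} We treat $B^+_\Lambda$; the other sign is symmetric. For $\theta\in\Theta_\Lambda(t_0)$, continuity gives $\theta(t_0)=\lim_{\eta\downarrow0}\E[\Delta\mid|\tau-t_0|<\eta]$. On this event with $\eta\le\eps$, we have $\tn=t_0+O(\eps)$ and $\Delta=\thn(t_0)+\rho+O(\eps)$. Therefore $\limsup B^+_\Lambda\le\bar\rho_+$, and $B^+_\Lambda=O(\eps)$ if $\rho$ vanishes near the stratum. Weak continuity gives $\E_0\rho=0$, so $C>0$ implies $\bar\rho_+>0$.

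The lower bound is trivial if $\bar\rho_+=0$. Otherwise fix $0<\delta<\bar\rho_+$ and a short closed interval $I$ centered at $t_0$. Let $S=\{\rho>\bar\rho_+-\delta,\ \tn\in I\}$. Because $\E[\rho\mid\tn\in I]=0$, the probability $q_0=\Prob(S\mid\tn\in I)$ lies in $(0,1)$. Choose a continuous $q:I\to[0,1]$ that equals $1$ at $t_0$, equals $q_0$ at both ends, and has $\E[q(\tn)\mid\tn\in I]=q_0$.

When $\tn\in I$, draw $T\in I$ with density proportional to $qp$ on $S$, and to $(1-q)p$ off $S$. Otherwise put $T=\tn$. Let $D=\thn(T)+\rho$. Then $T$ has the law of $\tn$, and $\theta(t)=\E[D\mid T=t]$ equals $\thn(t)$ outside $I$. Inside $I$,
\[
\theta(t)=\thn(t)+q(t)\,\E[\rho\mid S]+\{1-q(t)\}\,\E[\rho\mid S^c,\tn\in I].
\]
This curve is continuous, and $\theta(t_0)\ge\thn(t_0)+\bar\rho_+-\delta$. For any $\Lambda>1$, $(T,D)$ has a positive margin once $I$ is short enough. Lemma~\ref{lem:pure} gives $\theta\in\Theta_\Lambda(t_0)$. Now let $\delta\downarrow0$.

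\medskip
\noindent\emph{Upper bound in (ii).} Let $b=2\sqrt{C\eps/m}$ and $I=[t_0,t_0+b]$. For any feasible pair, $|\tau-\tn|=o(b)$. Hence $\Prob(\tau\in I)=p_0b\{1+o(1)\}$, and the law of $(\tau-t_0)/b$ given $\tau\in I$ tends to the uniform law. By \eqref{eq:flux}, uniformly over feasible pairs,
\[
\E[\Delta\mid\tau\in I]=\E[\thn(\tau)+\rho\mid\tau\in I]+O(\eps)\le\thn(t_0)+\frac{mb}2+\frac{2C\eps}b+o(\sqrt\eps).
\]
The two middle terms sum to $2\sqrt{mC\eps}$. For a nondecreasing curve, $\theta(t_0)$ is at most the left side. The interval $[t_0-b,t_0]$ handles $B^-_\Lambda$.

\medskip
\noindent\emph{Upper bound in (iii).} Put $b=(C\eps)^{1/(k+1)}$. Take any $\theta_\eps\in\mathcal H\cap\Theta_\Lambda$ along a sequence $\eps\to0$, and define
\[
g_\eps(u)=b^{-k}(\theta_\eps-\thn)(t_0+bu).
\]
On compact sets, $|g_\eps^{(k)}+m|\le L+o(1)$. For each bounded interval $I$, Theorem~\ref{thm:local}(i) gives
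\begin{equation}\label{eq:scaled}
\Big|\int_Ig_\eps\Big|\le2+o(1)+O(b^k)\|g_\eps\|_{BV(I)} .
\end{equation}

Write $g_\eps$ as its Taylor polynomial of degree $k-1$ at zero plus a remainder. The remainder is bounded in $BV(I)$. If the coefficient vectors were unbounded, we could divide \eqref{eq:scaled} by their norms and pass to a subsequence. This would produce a nonzero polynomial with integral zero over every interval, which is impossible.

The coefficients are therefore bounded. By the Arzel\`a--Ascoli theorem, a subsequence of $g_\eps$ converges locally uniformly, together with $k-1$ derivatives, to some $g$. The limit satisfies $|g^{(k)}+m|\le L$ and $|\int_Ig|\le2$ for all $I$. It thus has an antiderivative bounded by one, and so $\pm g(0)\le A_k(L,\pm m)$.

\medskip
\noindent\emph{Lower bound in (iii).} Let $|F|\le1$ and $|F^{(k+1)}+m|\le L$. By (F3), all intermediate derivatives of $F$ are bounded. Let $\chi:\R\to[0,1]$ be smooth, compactly supported and equal to one near zero. Put $\tilde F(u)=(1-\delta)\chi(u/s)F(u)$. For fixed $\delta\in(0,1)$ and large fixed $s$, Leibniz's rule gives
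\[
\sup|\tilde F^{(k+1)}+m|\le L-\delta(L-|m|)+O(1/s)<L .
\]
With $b$ as above, define $F_\eps(t)=C\eps\,\tilde F\{(t-t_0)/b\}$. Then $F_\eps^{(k+1)}(t)=\tilde F^{(k+1)}\{(t-t_0)/b\}$. Continuity of the $k$th derivative of $\thn$ shows that $\thn+F_\eps'\in\mathcal H$ for small $\eps$.

Also $F_\eps''=O(b^{k-1})$, so Theorem~\ref{thm:local}(ii) gives $\thn+F'_\eps\in\Theta_\Lambda(t_0)$. The bias at $t_0$ is $(1-\delta)F'(0)b^k$. Maximize or minimize over $F$, and let $\delta\downarrow0$.

\medskip
\noindent\emph{Lower bound in (ii).} Fix $A>0$. Let $F'$ be the periodic triangular wave with slopes $A$ and $-m$ and extreme values $\pm2(1/A+1/m)^{-1/2}$. Translate it so that a peak, or a trough, is at zero. Each triangle has area two, so we may take $|F|\le1$.

Repeat the preceding construction with $k=1$. Now $\inf\tilde F''>-m$, so $\thn+F_\eps'$ is nondecreasing for small $\eps$. Its bias at $t_0$ is $\pm2(1-\delta)(1/A+1/m)^{-1/2}\sqrt{C\eps}$. Let $A\to\infty$ and $\delta\downarrow0$. \qed

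\subsection{Proof of Proposition~\ref{prop:proj}}

(i) By (F2), the vectors $(\E\tau,\E\Delta,\E\tau^2,\E\tau\Delta)$ of feasible pairs form a compact convex set. The variance is positive on this set, so $\beta$ is continuous there and its range is a compact interval. The function $b\mapsto\max\Cov(\tau,\Delta-b\tau)$ is strictly decreasing and vanishes at $\beta^+_\Lambda$.

For fixed $b$ and $c$, $\E[(\tau-c)(\Delta-b\tau-e)]$ is affine in $e$ and affine in the moment vector. The minimax theorem therefore exchanges the infimum over $e$ with the maximum over pairs. That infimum is $\Cov(\tau,\Delta-b\tau)$ if $\E\tau=c$, and $-\infty$ otherwise. Maximizing over $c$ and using (F2) gives the formula. The lower end is symmetric.

(ii) Feasible pairs are uniformly within $O(\eps)$ of $(\tn,\dn)$. Expanding the ratio gives
\[
\beta-\beta^\circ=\E\big[a(X)^\top(\tau-\tn,\ \Delta-\dn)^\top\big]/\Var(\tn)+O(\eps^2).
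\]
Optimize pointwise in $X$ and use \eqref{eq:incl}.

(iii) The integrand can be maximized pointwise by a measurable selection. The displayed function is thus the maximum over feasible pairs of $\Prob(\tau\in I)\{\E[\Delta\mid\tau\in I]-b\}$. Since the probabilities are bounded below, it is strictly decreasing and vanishes exactly at the upper bound. \qed

\end{document}
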